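# One-Pass Stochastic Optimization for Mixture Weights and Density Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing an expected logarithmic loss is the problem behind the estimation of mixture weights, emission tomography, log-optimal investment and quantum state tomography. With $p$ parameters and $n$ observations, the best possible excess risk is $p/n$, up to logarithms. The known methods that attain this rate for every distribution store the sample. Methods that read each observation once, at a cost linear in $p$, have distribution-free guarantees that decay only as $n^{-1/2}$. We close this gap. We give a one-pass algorithm with $O(p)$ memory, $O(p)$ amortized time per observation, and expected excess risk $O(p\log n/n)$. It works on the simplex and on density matrices, and it needs no assumption on the distribution: the model may be misspecified and the gradients unbounded. On the simplex, the time to reach accuracy $\varepsilon$ in one pass drops from $\tilde O(p^2/\varepsilon^2)$ to $\tilde O(p^2/\varepsilon)$, and a variant runs in time proportional to the number of nonzero entries in the data.

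## 1 Introduction

Several classical estimation problems take the form

$$\min_{w\in\mathcal D}\ \mathbb E_{a\sim P}\big[-\log\langle a,w\rangle\big],$$

where $P$ is known only through samples. When $\mathcal D$ is the simplex in $\mathbb R^d$, this covers maximum likelihood for mixture weights, emission tomography (Shepp and Vardi, 1982) and log-optimal portfolios (Kelly, 1956). When $\mathcal D$ is the set of $d\times d$ density matrices, it is maximum likelihood quantum state tomography (Hradil, 1997). We write $p=d$ in the first case and $p=d^2$ in the second. The loss is neither Lipschitz nor smooth, so the usual analyses of stochastic gradient methods do not apply.

Fast statistical rates are available at a high computational cost. Averaging the universal portfolios of Cover (1991) gives excess risk $O(d\log n/n)$ on the simplex, but requires high-dimensional integration. Jézéquel et al. (2022) obtain the same rate with a second-order method that revisits all past observations in each round. Zimmert et al. (2022) avoid storing the data, but they maintain a $p\times p$ matrix and lose a factor $d$ in the rate. The EM algorithm (Cover, 1984) has cheap iterations. Each one reads the whole sample, however, and its optimization error after $t$ passes is bounded by $O(\log d/t)$ (see Zhao, 2022).

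The cheapest methods read each observation once and keep only a few vectors. Predictive recursion (Newton, 2002) and online EM (Cappé and Moulines, 2009) are of this kind. Their fast rates are asymptotic statements for a fixed model (see also Martin, 2012). Soft-Bayes (Orseau et al., 2017) has a distribution-free guarantee of order $\sqrt{d\log d/n}$. Tsai et al. (2024) treat both the simplex and density matrices. With mini-batches of size $p/d$, their method costs $\tilde O(p)$ per observation and has excess risk $\tilde O(p/n+\sqrt{d/n})$. To our knowledge these are the best distribution-free bounds at this cost. The square-root term dominates when $n\ge d$ on the simplex, and when $n\ge d^3$ for density matrices. Tsai et al. leave the design of faster, variance-reduced methods as an open direction.

The question is therefore whether the fast rate and the linear cost can be had together. Koren (2013) asked this for stochastic exp-concave losses with bounded gradients, and van Erven et al. (2020) asked for a fast and optimal algorithm for the logarithmic loss with adversarial data. For least squares the answer is positive (Bach and Moulines, 2013; Flammarion and Bach, 2017). Frostig et al. (2015) match empirical risk minimization in one pass for smooth, strongly convex losses, once the sample size exceeds a condition number. For the logarithmic loss, that condition number can be infinite.

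In this work, we answer the question for the logarithmic loss with i.i.d. data. Our algorithm makes one pass, stores $O(p)$ numbers, spends $O(p)$ amortized operations per observation, and has expected excess risk $O(p\log n/n)$ for every $P$. No estimator can improve this rate by more than the logarithm, whatever its cost.

The algorithm combines three known devices:

- control variates computed from fresh samples (Johnson and Zhang, 2013; Frostig et al., 2015);
- the Prod update with one step size per coordinate (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), in matrix form (Tsuda et al., 2005; Lin et al., 2020);
- a logarithmic barrier that compensates for large ratios between the optimum and the iterate, a role also played by the negative regret terms of Luo et al. (2018) and Zimmert et al. (2022).

Two new estimates remove all condition numbers. First, the variance of the update, weighted by the optimum, is bounded by a Hellinger-type error. Second, the sampling error of the control variate can be written as a uniformly small reweighting of the population plus a small remainder, and both parts can be absorbed.

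## 2 Problem Description

**Definitions.** Let $d\ge2$. We treat two cases together.

- In the *simplex case*, $\mathbb V$ is the space of real diagonal $d\times d$ matrices, identified with $\mathbb R^d$.
- In the *matrix case*, $\mathbb V$ is the space of complex Hermitian $d\times d$ matrices.

In both cases $p$ is the real dimension of $\mathbb V$, and $\langle u,v\rangle=\operatorname{tr}(uv)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal D=\{w\in\mathbb V: w\succeq0,\ \operatorname{tr}w=1\}$.

**Learning problem.** We observe $n\ge d$ independent copies of a nonzero random element $a\succeq0$ of $\mathbb V$, with unknown law $P$. Rescaling an observation changes neither the differences between losses nor our algorithm, so we assume that $\operatorname{tr}a=1$. The risk and the excess risk are

$$\mathcal R(w)=-\mathbb E_a\log\langle a,w\rangle,\qquad \mathcal E(w)=\mathcal R(w)-\min_{\mathcal D}\mathcal R .$$

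Here $\mathbb E_a$ integrates over a fresh observation, with everything else fixed. On $\mathcal D$, the risk is nonnegative and lower semicontinuous, and $\mathcal R(I/d)=\log d$. We can therefore fix a minimizer $w^*$, and $\langle a,w^*\rangle>0$ almost surely.

We count operations and memory in exact real arithmetic. In the matrix case, an eigendecomposition counts as $O(d^3)$ operations.

**Mixtures and measurements.** Given densities $\varphi_1,\dots,\varphi_d$ and a data point $X$, take $a\propto(\varphi_j(X))_j$. Then $\mathcal E(w)$ is the excess logarithmic risk of $\sum_jw_j\varphi_j$ over the best mixture. If the law of $X$ is itself a mixture, this is the Kullback–Leibler divergence from that law to the estimate. In quantum tomography, $a$ is the measurement operator of the observed outcome.

## 3 Rescaled formulation

We first remove the trace constraint. For $x\succ0$, let $f(x)=\operatorname{tr}x+\mathcal R(x)$, so that $\nabla f(x)=I-\mathbb E_a[a/\langle a,x\rangle]$. With the likelihood ratio $q_x=\langle a,w^*\rangle/\langle a,x\rangle$, define

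$$\begin{aligned}
\delta(x)&=f(x)-f(w^*)=\operatorname{tr}x-1+\mathbb E_a\log q_x,\\
U(x)&=\langle\nabla f(x),x-w^*\rangle=\operatorname{tr}x-2+\mathbb E_a\, q_x,\\
H(x)&=\mathbb E_a(\sqrt{q_x}-1)^2,\\
N(x)&=1+\langle w^*,x^{-1}\rangle .
\end{aligned}$$

The first quantity is the one we want to make small. The others also measure how much $x$ underweights observations or directions that matter to $w^*$. They are used only in the analysis.

**Proposition 3.1.** *The following properties hold.*

1. *For every $x\succ0$, we have $0\le\mathcal E(x/\operatorname{tr}x)\le\delta(x)$.*
2. *The matrix $Q=\mathbb E_a[a/\langle a,w^*\rangle]$ satisfies $Q\preceq I$ and $\langle I-Q,w^*\rangle=0$.*
3. *The functions $\delta$, $U$ and $N$ are convex, and $\delta+H\le U$.*

The algorithm works in epochs, each with a fixed anchor $x\succ0$. Given the anchor, set

$$s=x(I+x)^{-1},\qquad b=\frac{s^{1/2}as^{1/2}}{\langle a,x\rangle},\qquad \rho=s^{-1/2}w^*s^{-1/2}.$$

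We have $s\preceq I$, $s\preceq x$ and $s^{-1}=I+x^{-1}$. Consequently,

$$b\succeq0,\qquad \operatorname{tr}b\le1,\qquad \langle b,\rho\rangle=q_x,\qquad \operatorname{tr}\rho=N(x). \tag{1}$$

The rescaled observations $b$ are thus bounded, whatever $P$ is.

The variable of an epoch is an element $v\succ0$, to be compared with $\rho$. It determines

$$w=s^{1/2}vs^{1/2},\qquad y=\frac{x+w}{2},\qquad r=\frac{\langle a,y\rangle}{\langle a,x\rangle}\ge\frac12 .$$

Gradients are evaluated at the midpoint $y$. Direct substitution gives

$$q_y=\frac{q_x}{r},\qquad \langle b,v-\rho\rangle=2(r-1)-(q_x-1),\qquad s^{1/2}\nabla f(y)s^{1/2}=s-\mathbb E_a\Big[\frac br\Big]. \tag{2}$$

## 4 Stochastic Optimization Methods

An epoch has a barrier weight $\lambda\in(0,1]$. It starts by computing the mean $\hat b$ of $b$ over a batch of $m$ observations. Each later observation gives the direction

$$G=D+(1+\tau)\Big(1-\frac1r\Big)b,\qquad D=s-\hat b+\lambda\big(\tau I-s^{1/2}y^{-1}s^{1/2}\big). \tag{3}$$

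For $\tau=\lambda=0$, this is the usual variance-reduced estimate of the gradient in (2). The term in $y^{-1}$ comes from the barrier $-\lambda\log\det y$, and it keeps $N$ under control. The two terms in $\tau$ serve to absorb the error in $\hat b$.

**Parameters.** We fix $\tau=1/60$, $\eta=1/500$ and $L=5\log n$. Epoch $i\ge0$ uses

$$\lambda_i=(3/4)^i,\qquad T_i=\lceil10^6L/\lambda_i\rceil,\qquad m_i=(p/d)\,T_i . \tag{4}$$

The number of epochs $S$ is the largest integer such that $\sum_{i<S}(m_i+T_i)\le n$.

> **Algorithm 1: One-pass estimator for the logarithmic loss**
>
> Set $x_0=I/d$. For $i=0,\dots,S-1$, with $(x,\lambda,T,m)=(x_i,\lambda_i,T_i,m_i)$:
>
> 1. Compute $s$. Read $m$ new observations and compute $\hat b$. Set $v_1=I$.
> 2. For $k=1,\dots,T$:
>    - set $y_k=(x+s^{1/2}v_ks^{1/2})/2$;
>    - read one new observation and compute $G_k$ from (3) at $y_k$;
>    - set $v_{k+1}=\exp\big(\log v_k+\log(I-\eta G_k)\big)$.
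> 3. Set $x_{i+1}=\frac1T\sum_{k=1}^T y_k$.
>
> Return $\hat w=(1-1/n)\,x_S/\operatorname{tr}x_S+I/(nd)$.

The update is well defined. Indeed, $\|s-\hat b\|\le1$ and $|1-1/r|\le1$. Moreover $y\succeq s/2$, so the term of $D$ in $\lambda$ has norm at most $2\lambda$. Hence $\|D\|\le3$ and $\|G\|\le5$.

**Simplex case.** The update reads $v_j\leftarrow v_j(1-\eta G_j)$. The algorithm stores a constant number of vectors, and every observation costs $O(d)$ operations.

**Matrix case.** During the batch, we accumulate $a/\langle a,x\rangle$ and conjugate the sum by $s^{1/2}$ once. This costs $O(d^2)$ per observation. Each of the $T$ inner steps costs $O(d^3)$. Since $m=dT$, the amortized cost is $O(d^2)$ per observation. The memory is $O(d^2)$.

**Sparse observations.** In the simplex case, let $\operatorname{nnz}(a)$ be the number of nonzero entries of $a$, and suppose that $a$ is given as a list of these entries. The only dense part of (3) is $D$, and we can subsample it. Set

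$$\pi_j=\min\{1,\ s_j+\hat b_j+\lambda\}.$$

At each inner step, the *sparse variant* draws a fresh random set $B$ with $\mathbb P(j\in B)=\pi_j$, and replaces $D_j$ by $\mathbf 1_{j\in B}D_j/\pi_j$. This preserves the conditional mean of $G$. It also preserves $\|G\|\le5$, because $|D_j|\le\min\{3,\ s_j+\hat b_j+2\lambda\}\le3\pi_j$.

To draw $B$, split the coordinates greedily into at most $1+2\sum_j\pi_j$ blocks, each of total probability at most one. Then draw at most one coordinate per block, using an alias table (Walker, 1977). The tables take time $O(d)$ per epoch to build, and each draw takes constant time.

The coordinates of $y_k$ are computed only when needed. Their running sums are maintained by recording when each coordinate last changed. An inner step therefore costs

$$O\big(\operatorname{nnz}(a)+\operatorname{tr}s+\lambda d\big). \tag{5}$$

## 5 Results

### 5.1 Convergence bounds

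**Theorem 5.1.** *There is an absolute constant $C$ such that, in both cases, for every $P$ and every $n\ge d$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat w)\le C\,\frac{p\log n}{n}.$$

*The algorithm reads each observation at most once, stores $O(p)$ numbers and performs $O(np)$ operations.*

**Theorem 5.2.** *In the simplex case, the sparse variant satisfies the same bounds on risk and memory. Its expected number of operations is $O(n\,\mathbb E\operatorname{nnz}(a)+d\log^2n)$.*

The proofs rest on four lemmas about a single epoch, which are proved in the appendix. In these lemmas the anchor $x$ is fixed, and $(\lambda,T,m)$ are as in (4). They hold for both variants.

The first lemma is the regret bound of Prod. Its second-order term is weighted by $\rho$ rather than by the iterates.

**Lemma 5.3.** *For every realization,*

$$\sum_{k=1}^T\langle G_k,v_k-\rho\rangle\le\frac{d+N(x)\log N(x)}{\eta}+\eta\sum_{k=1}^T\langle\rho,G_k^2\rangle .$$

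Next we describe the error of the batch. Let $\bar b=\mathbb E_ab$ and $\xi=\hat b-\bar b$. Let $\Sigma$ be the positive semidefinite operator on $\mathbb V$ given by $\Sigma u=\mathbb E_a[\langle b,u\rangle b]$. Setting $h=(\Sigma+\lambda)^{-1}\xi$, we have

$$\xi=\mathbb E_a[\langle b,h\rangle\, b]+\lambda h. \tag{6}$$

The first term reweights the population by $\langle b,h\rangle$, which is at most $\|h\|$ in absolute value. We call the batch *good* if $\|h\|\le\tau/4$.

**Lemma 5.4.** *The batch is good with probability at least $1-n^{-5}$. Moreover, $\mathbb E\langle h,\Sigma h\rangle\le p/m$.*

In the last two lemmas, $\mathbb E_k$ denotes expectation conditional on the batch and on the inner steps before step $k$.

**Lemma 5.5.** *If the batch is good, then*

$$\begin{aligned}\mathbb E_k\langle G_k,v_k-\rho\rangle\ \ge\ &\delta(y_k)+U(y_k)+\lambda N(y_k)\\&-\delta(x)-5\tau U(x)-2\tau\lambda N(x)-3\lambda d-\frac{12}{\tau}\langle h,\Sigma h\rangle .\end{aligned}$$

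**Lemma 5.6.** *There is a variable $Z\ge0$, depending only on the batch, such that $\mathbb EZ\le36\lambda N(x)$ and*

$$\mathbb E_k\langle\rho,G_k^2\rangle\le76\,U(x)+60\,U(y_k)+Z .$$

*Proof of Theorem 5.1.* The costs were established in Section 4. To bound the risk, we use the nonnegative convex potential

$$V_\lambda=\delta+\tfrac14U+\tfrac14\lambda N .$$

We first bound $N$ along the run. Since $y_k\succeq x/2$ in every epoch, we have $x_i\succeq2^{-i}I/d$. The definition of $S$ gives $(4/3)^S\le n$, and hence $2^S\le n^3$. Therefore $N(x_i)\le1+dn^3\le n^5$, that is, $\log N(x_i)\le L$.

Now consider one epoch, conditionally on the past. Let $x^+$ be its output, and let $\mathcal G$ be the event that its batch is good. By (4),

$$\frac{d+N(x)\log N(x)}{\eta T}\le\tau\lambda\,(d+N(x)).$$

Multiply Lemma 5.3 by $\mathbf 1_{\mathcal G}/T$ and take expectations. The event $\mathcal G$ depends only on the batch, so Lemmas 5.5 and 5.6 apply to each term. All the error terms are nonnegative, so we may drop the indicator from them. With Lemma 5.4, we obtain

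$$\begin{aligned}
&\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1T\sum_{k=1}^T\big(\delta+(1-60\eta)U+\lambda N\big)(y_k)\Big]\\
&\qquad\le\delta(x)+(5\tau+76\eta)U(x)+(3\tau+36\eta)\lambda N(x)+(3+\tau)\lambda d+\frac{12p}{\tau m}\\
&\qquad\le V_\lambda(x)+4\lambda d .
\end{aligned}$$

The last step uses $5\tau+76\eta<1/4$, $3\tau+36\eta<1/4$ and $p/m=d/T\le10^{-6}\lambda d$.

We have $1-60\eta\ge7/8$ and $U\ge\delta$, so

$$\delta+(1-60\eta)U+\lambda N\ \ge\ \tfrac32\delta+\tfrac38U+\lambda N\ \ge\ \tfrac32V_\lambda .$$

By convexity of $V_\lambda$, it follows that

$$\mathbb E\big[\mathbf 1_{\mathcal G}V_\lambda(x^+)\big]\le\tfrac23V_\lambda(x)+3\lambda d. \tag{7}$$

Let $\mathcal A_i$ be the event that the batches of epochs $0,\dots,i-1$ are all good, and let $u_i=\mathbb E[\mathbf 1_{\mathcal A_i}V_{\lambda_i}(x_i)]$. Since $V_\lambda$ increases with $\lambda$, inequality (7) gives $u_{i+1}\le\frac23u_i+3\lambda_id$. Initially $\delta(x_0)\le U(x_0)\le d-1$ and $N(x_0)=d+1$, so $u_0\le36d$. By induction and a union bound,

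$$u_i\le36\lambda_id,\qquad \mathbb P(\mathcal A_i^c)\le n^{-4}\qquad(0\le i\le S). \tag{8}$$

The maximality of $S$ gives

$$n<\sum_{i\le S}(m_i+T_i)\le16\cdot10^6\,\frac{Lp}{d\lambda_S},$$

so $\lambda_Sd\le16\cdot10^6Lp/n$.

Finally, Proposition 3.1 gives $\mathcal E(\hat w)\le\delta(x_S)+2/n$. We also always have $\mathcal E(\hat w)\le\log(nd)$, because $\hat w\succeq I/(nd)$. Using the first bound on $\mathcal A_S$ and the second on its complement,

$$\mathbb E\,\mathcal E(\hat w)\le36\lambda_Sd+\frac2n+\frac{\log(nd)}{n^4}\le C\,\frac{p\log n}{n}.\qquad\square$$

*Proof of Theorem 5.2.* The previous proof applies unchanged, so it remains to count operations. Write $s_i$ for the value of $s$ in epoch $i$. We have $\operatorname{tr}s_i\le\min\{d,\operatorname{tr}x_i\}$ and $\operatorname{tr}x_i\le2+U(x_i)$. By (8),

$$\mathbb E\operatorname{tr}s_i\le3+144\lambda_id .$$

By (5), epoch $i$ has expected cost $O\big((m_i+T_i)\,\mathbb E\operatorname{nnz}(a)+T_i\lambda_id+d\big)$. Since $T_i\lambda_i=O(\log n)$ and $S=O(\log n)$, summing over the epochs proves the claim. $\square$

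*Remark 1.* Expected excess risk $\varepsilon$ is reached with $\tilde O(p/\varepsilon)$ observations and $\tilde O(p^2/\varepsilon)$ operations. On the simplex, this improves the time $\tilde O(d^2/\varepsilon^2)$ of Tsai et al. (2024) by a factor $1/\varepsilon$. For density matrices, it improves their time $\tilde O(d^3/\varepsilon^2)$ when $\varepsilon\ll1/d$.

*Remark 2.* The constants were chosen to keep the proof short, and they are large: the argument gives $C$ of order $10^9$. We make no claim about practical performance with the parameters (4).

### 5.2 Lower bound

The rate is optimal up to the factor $\log n$. This follows from the classical lower bound for multinomial estimation, whose proof we include in the appendix.

**Proposition 5.7.** *Suppose that $n\ge d$ in the simplex case, or $n\ge d^4$ in the matrix case. For every estimator $\hat w$ with values in $\mathcal D$, there is a law $P$ such that $\mathbb E\,\mathcal E(\hat w)\ge p/(1024\,n)$.*

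## 6 Conclusion

For the logarithmic loss with i.i.d. data, one pass, linear memory and linear time per observation suffice to reach the minimax rate within a factor $\log n$. This holds for every distribution, on the simplex and on density matrices. Our guarantee is in expectation, and we do not know whether the logarithm can be removed at the same cost. The proof uses both independence and the form of the loss, so it does not settle the adversarial problem of van Erven et al. (2020) or the general exp-concave problem of Koren (2013).

## A Proofs of technical results

*Proof of Proposition 3.1.*

1. For $w\in\mathcal D$ and $t>0$, we have $f(tw)=t-\log t+\mathcal R(w)\ge f(w)$. This proves the claim. It also shows that $w^*$ minimizes $f$ on the positive semidefinite cone.

2. For $u\succeq0$ and $t>0$, the inequality $f(w^*+tu)\ge f(w^*)$ reads
$$\mathbb E_a\Big[\frac1t\log\Big(1+t\frac{\langle a,u\rangle}{\langle a,w^*\rangle}\Big)\Big]\le\operatorname{tr}u .$$
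Let $t\downarrow0$. By monotone convergence, $Q$ is finite and $\langle Q,u\rangle\le\operatorname{tr}u$. Thus $Q\preceq I$. Also $\langle Q,w^*\rangle=1=\operatorname{tr}w^*$.

3. Convexity follows from that of $-\log t$, of $1/t$, and of the matrix inverse. Finally, $U-\delta=\mathbb E_a[q_x-1-\log q_x]$, and
$$q-1-\log q-(\sqrt q-1)^2=2(\sqrt q-1-\log\sqrt q)\ge0.\qquad\square$$

*Proof of Lemma 5.3.* Let $\Phi_k=\operatorname{tr}v_k-\langle\rho,\log v_k\rangle$. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X,Y$. It gives

$$\operatorname{tr}v_{k+1}\le\operatorname{tr}v_k-\eta\langle G_k,v_k\rangle .$$

Since $\|\eta G_k\|\le1/2$, we also have $-\log(I-\eta G_k)\preceq\eta G_k+\eta^2G_k^2$. Hence

$$\Phi_{k+1}-\Phi_k\le-\eta\langle G_k,v_k-\rho\rangle+\eta^2\langle\rho,G_k^2\rangle .$$

We have $\Phi_1=d$. With $t=\|v_{T+1}\|$ and $\operatorname{tr}\rho=N(x)$, we have

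$$\Phi_{T+1}\ge t-N(x)\log t\ge-N(x)\log N(x).$$

Summing over $k$ proves the lemma. $\square$

*Proof of Lemma 5.4.* The covariance operator of $\xi$ is at most $\Sigma/m$. Writing $\operatorname{Tr}$ for the trace of an operator on $\mathbb V$, we get

$$\mathbb E\langle h,\Sigma h\rangle\le\frac1m\operatorname{Tr}\big(\Sigma^2(\Sigma+\lambda)^{-2}\big)\le\frac pm .$$

Let $\Pi\in\mathbb V$ be a rank-one projector. Then $\langle\Pi,h\rangle$ is the mean of $m$ independent centered copies of $Y=\langle(\Sigma+\lambda)^{-1}\Pi,b\rangle$. Since $\|\Pi\|_F=1$ and $\|b\|_F\le1$,

$$|Y|\le\frac1\lambda,\qquad \mathbb EY^2=\langle\Pi,\Sigma(\Sigma+\lambda)^{-2}\Pi\rangle\le\frac1{4\lambda}.$$

Bernstein's inequality states that the mean of $m$ i.i.d. centered variables, bounded by $K$ and of variance at most $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp(-mt^2/(2\sigma^2+2Kt/3))$. We take $K=2/\lambda$ and $t=\tau/8=1/480$. By (4),

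$$\mathbb P\big(|\langle\Pi,h\rangle|>\tau/8\big)\le2e^{-m\lambda t^2}\le2e^{-4Lp/d}.$$

In the simplex case, $\|h\|$ is the maximum of $|\langle\Pi,h\rangle|$ over the $d$ coordinate projectors. In the matrix case, the unit sphere of $\mathbb C^d$ has a $1/4$-net of size at most $9^{2d}$, and $\|h\|$ is at most twice the maximum over the corresponding projectors (Vershynin, 2018, Sections 4.2 and 4.4).

Since $e^{2L}=n^{10}\ge1024$, there are at most $\frac12e^{2Lp/d}$ projectors in either case. A union bound gives $\mathbb P(\|h\|>\tau/4)\le e^{-2L}\le n^{-5}$. $\square$

*Proof of Lemma 5.5.* We drop the index $k$ from $G_k$, $v_k$ and $y_k$. The identity $z-1=(\sqrt z-1)^2+2(\sqrt z-1)$ and Young's inequality give

$$|t(z-1)|\le2\theta(\sqrt z-1)^2+\frac{t^2}{\theta}\qquad\text{for }z\ge0,\ \theta>0,\ |t|\le\theta. \tag{9}$$

Let $\chi=\mathbb E_a[(r-1)^2/r]$, and note that $\mathbb E_a(\sqrt r-1)^2\le\chi$. By (2) and (3),

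$$\mathbb E_kG=s^{1/2}\nabla f(y)s^{1/2}+\tau\,\mathbb E_a\Big[\Big(1-\frac1r\Big)b\Big]+\lambda\big(\tau I-s^{1/2}y^{-1}s^{1/2}\big)-\xi .$$

We take the inner product of each of these four terms with $v-\rho$.

*The gradient.* Since $w-w^*=(y-w^*)+(y-x)$, convexity of $f$ gives

$$\langle\nabla f(y),w-w^*\rangle\ge U(y)+\delta(y)-\delta(x). \tag{10}$$

*The term in $\tau$.* Apply (9) with $t=1-1/r$, $z=q_x$ and $\theta=2$. Since $r\ge1/2$, we have $t^2/2\le(r-1)^2/r$. By (2),

$$\tau\,\mathbb E_a\Big[\Big(1-\frac1r\Big)\big(2(r-1)-(q_x-1)\big)\Big]\ge\tau\chi-4\tau H(x). \tag{11}$$

*The term in $\lambda$.* Since $w\preceq2y$, we have $\langle y^{-1},w\rangle\le2d$. Also $\langle y^{-1},w^*\rangle=N(y)-1$. Therefore

$$\lambda\big\langle\tau I-s^{1/2}y^{-1}s^{1/2},\,v-\rho\big\rangle\ge\lambda\big(\tau\operatorname{tr}v-\tau N(x)+N(y)-3d\big). \tag{12}$$

*The batch error.* By (6) and (2),

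$$\langle\xi,v-\rho\rangle=\mathbb E_a\big[\langle b,h\rangle\big(2(r-1)-(q_x-1)\big)\big]+\lambda\langle h,v-\rho\rangle .$$

The batch is good, so $|\langle b,h\rangle|\le\tau/4$ by (1). Apply (9) with $t=\langle b,h\rangle$ and $\theta=\tau/4$, once for $z=r$ and once for $z=q_x$. This gives

$$\langle\xi,v-\rho\rangle\le\tau\chi+\frac\tau2H(x)+\frac{12}{\tau}\langle h,\Sigma h\rangle+\frac{\lambda\tau}{4}\big(\operatorname{tr}v+N(x)\big). \tag{13}$$

This bound holds simultaneously for all $v\succ0$, so it does not matter that $v$ depends on the batch.

Add (10), (11) and (12), and subtract (13). The terms in $\chi$ cancel, and the coefficient of $\operatorname{tr}v$ is positive. We conclude with $H\le U$. $\square$

*Proof of Lemma 5.6.* Write $q=q_x$. We have $\mathbb E_a[b/q]=s^{1/2}Qs^{1/2}$. By Proposition 3.1, the matrix $s-\mathbb E_a[b/q]$ is positive semidefinite and orthogonal to $\rho$. Hence

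$$\mathbb E_a[b/q]\preceq I,\qquad s\rho^{1/2}=\mathbb E_a[b/q]\,\rho^{1/2}. \tag{14}$$

For Hermitian $X$, we have $\langle\rho,X^2\rangle=\|X\rho^{1/2}\|_F^2$. This is a squared seminorm, so we can bound the parts of $G_k$ separately.

We start with the part that depends on the new observation. We have $b^2\preceq b$, so $\langle\rho,b^2\rangle\le q$. Also $(1-u)^2\le6(1-\sqrt u)^2$ for $0\le u\le2$. Taking $u=1/r$ and using $q_{y_k}=q/r$, we get

$$\begin{aligned}(1+\tau)^2\,\mathbb E_a\Big[\Big(1-\frac1r\Big)^2\langle\rho,b^2\rangle\Big]&\le6(1+\tau)^2\,\mathbb E_a\big(\sqrt q-\sqrt{q_{y_k}}\big)^2\\&\le15\big(H(x)+H(y_k)\big).\end{aligned} \tag{15}$$

*Algorithm 1.* By (14), $(s-\bar b)\rho^{1/2}=\mathbb E_a[(1/q-1)b]\rho^{1/2}$. Let $X$ be any matrix with $\|X\|_F=1$, and let $X^\dagger$ be its adjoint. The Cauchy–Schwarz inequality gives $|\operatorname{tr}(X^\dagger b\rho^{1/2})|^2\le q\operatorname{tr}(X^\dagger bX)$. Applying it again, now to the expectation,

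$$\big|\operatorname{tr}\big(X^\dagger(s-\bar b)\rho^{1/2}\big)\big|^2\le\mathbb E_a\Big[\frac{(1-q)^2}{1+q}\Big]\ \mathbb E_a\Big[\Big(1+\frac1q\Big)\operatorname{tr}(X^\dagger bX)\Big].$$

The first factor is at most $2H(x)$, because $(1+\sqrt q)^2\le2(1+q)$. The second is at most $2$, by (1) and (14). Taking the supremum over $X$ gives $\langle\rho,(s-\bar b)^2\rangle\le4H(x)$.

The term of $D$ in $\lambda$ has norm at most $2\lambda$, so it contributes at most $4\lambda^2N(x)$. Writing $s-\hat b=(s-\bar b)-\xi$ splits $G_k$ into four parts, and we obtain

$$\mathbb E_k\langle\rho,G_k^2\rangle\le76H(x)+60H(y_k)+Z,\qquad Z=4\langle\rho,\xi^2\rangle+16\lambda^2N(x).$$

Finally, $\mathbb E\langle\rho,\xi^2\rangle\le\mathbb E_a\langle\rho,b^2\rangle/m\le N(x)/m$. Since $1/m\le\lambda\le1$, we have $\mathbb EZ\le20\lambda N(x)$.

*Sparse variant.* Subsampling coordinate $j$ divides its second moment by $\pi_j$. Since $\pi_j\ge\lambda$, the term in $\lambda$ now contributes at most $4\lambda N(x)$. Since $(\sqrt{s_j}+\hat b_j^{1/2})^2\le4\pi_j$,

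$$\frac{(s_j-\hat b_j)^2}{\pi_j}\le8\big(\sqrt{s_j}-\bar b_j^{1/2}\big)^2+8\big(\hat b_j^{1/2}-\bar b_j^{1/2}\big)^2 .$$

If $\rho_j>0$, then $s_j=\mathbb E_a[b_j/q]$ by (14). The triangle inequality in $L^2(P)$ then gives

$$\sum_j\rho_j\big(\sqrt{s_j}-\bar b_j^{1/2}\big)^2\le\sum_j\rho_j\,\mathbb E_a\big[b_j(q^{-1/2}-1)^2\big]=H(x).$$

Splitting $G_k$ into three parts and using (15), we obtain

$$\mathbb E_k\langle\rho,G_k^2\rangle\le69H(x)+45H(y_k)+Z,\qquad Z=24\sum_j\rho_j\big(\hat b_j^{1/2}-\bar b_j^{1/2}\big)^2+12\lambda N(x).$$

If $\bar b_j>0$, then $\mathbb E(\hat b_j^{1/2}-\bar b_j^{1/2})^2\le\mathbb E\xi_j^2/\bar b_j\le1/m$. If $\bar b_j=0$, then $\hat b_j=0$ almost surely. Hence $\mathbb EZ\le36\lambda N(x)$.

For both variants, we conclude with $H\le U$. $\square$

*Proof of Proposition 5.7.* We use Assouad's method. We construct $M\ge p/4$ pairs of observations $a_{l,\pm}$, and a parameter $w_\theta\in\mathcal D$ for each $\theta\in\{\pm1\}^M$. Let $\gamma^2=M/(8n)$.

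- In the simplex case, take $M=\lfloor d/2\rfloor$ disjoint pairs of coordinates. The $a_{l,\pm}$ are the corresponding basis vectors, and $w_\theta$ gives them weights $(1\pm\gamma\theta_l)/(2M)$. Set $c=1$.
- In the matrix case, take all $M=d(d-1)/2$ pairs $l=\{j,j'\}$. Let $a_{l,\pm}$ be the projector on $e_j\pm e_{j'}$. Let $w_\theta$ have diagonal entries $1/d$ and off-diagonal entries $\gamma\theta_l/d$. It is diagonally dominant because $\gamma\le1/(4d)$, so it belongs to $\mathcal D$. Set $c=d-1$.

In both cases $\gamma\le1/2$ and $\sum_{l,\pm}a_{l,\pm}\preceq cI$. Each $w\in\mathcal D$ thus defines a distribution $P_w(l,\pm)=\langle a_{l,\pm},w\rangle/c$, with any remaining mass placed on an extra symbol. We have $P_{w_\theta}(l,\pm)=(1\pm\gamma\theta_l)/(2M)$. When $P=P_{w_\theta}$, Pinsker's inequality gives

$$\mathcal E(w)=\mathrm{KL}(P_{w_\theta},P_w)\ge\tfrac12\|P_{w_\theta}-P_w\|_1^2 .$$

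Suppose that $\theta$ and $\theta'$ differ in one coordinate. The divergence between the laws of the two samples is

$$\frac{n\gamma}{M}\log\frac{1+\gamma}{1-\gamma}\le\frac{4n\gamma^2}{M}=\frac12,$$

so their total variation distance is at most $1/2$.

Now draw $\theta$ uniformly, and estimate $\theta_l$ by the sign of $P_{\hat w}(l,+)-P_{\hat w}(l,-)$, breaking ties arbitrarily. This estimate is wrong with probability at least $1/4$. Each error contributes at least $\gamma/M$ to $\|P_{w_\theta}-P_{\hat w}\|_1$, so the expectation of this distance is at least $\gamma/4$. By Jensen's inequality, the average of $\mathbb E\,\mathcal E(\hat w)$ over $\theta$ is at least

$$\frac{\gamma^2}{32}=\frac{M}{256\,n}\ge\frac{p}{1024\,n}.\qquad\square$$
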